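# The Number of Passes in the Minimum Covering Sphere Problem

Claude

*Autonomous unpublished manuscript*

An algorithm which cannot store $m$ given points in $E^n$ must read them repeatedly to find their smallest covering sphere. Let the coordinates be integers of $O(\log m)$ bits, let $n\ge10$, and let the storage be $S$ bits, where $n\log m\le S\le m/(10n^4)$. It is shown that every algorithm, deterministic or randomized, which reads the points in order and finds the exact sphere needs $\Omega(n\log m/\log S)$ passes in the worst case. Clarkson's reweighting method attains this order once $S$ exceeds a fixed power of $n\log m$, and is therefore optimal in the dimension, the number of points and the storage simultaneously. The lower bound also holds for deciding the feasibility of linear inequalities.

## 1. Historical Sketch and Applications

Sylvester [15] asked in 1857 for the least circle containing a finite set of points. For $m$ points in $E^n$, Elzinga and Hearn [8] gave a finite decomposition algorithm. It keeps $n+2$ points, solves a small quadratic program for their sphere, and searches the list for a point to exchange. They claimed two merits for it: the storage does not grow with $m$, and the time is close to linear in $m$. The second amounts to saying that the list is read only a few times.

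Particular exchange rules can need very many iterations, as Drezner and Shelah [7] showed in the plane and Disser and Mosis [6] showed for Wolfe's related nearest point method. Megiddo's method [11] is linear for fixed $n$, but its storage is proportional to $m$. For linear programs the cost of the small subproblems has recently become polynomial (see [14]). There remains the question behind the claim of [8]: how often must *any* algorithm with $S$ bits of storage read the list?

Chan and Chen [4] began the study of this question for linear programming. Assadi, Karpov and Zhang [1] adapted Clarkson's reweighting method [5] to obtain $O(n\log m/\log S)$ passes, for covering spheres as well as for linear programs. The lower bounds in [1], [4] and [10] come from instances in two or three dimensions. They are of order $\log m/\log S$ and do not grow with $n$. The communication bound of [3] does grow with $n$, but it gives no information about passes once $S$ is much larger than $n\log m$. To our knowledge it has been open whether the factor $n$ is needed, or whether for instance $O(n+\log m/\log S)$ passes suffice.

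We show that the full product is needed, under the conditions stated in the abstract. For fixed $n\ge10$ there is a sharper result. Let $S=m^\alpha$ with $1/(r+1)<\alpha<1/r$ for an integer $r\ge1$, and allow coordinates of $O(n\log m)$ bits. For large $m$ the least number of passes $P$ satisfies

$$(\lfloor n/2\rfloor-4)\,r<P\le(n+1)r+1 .$$

Nothing is assumed about what the algorithm stores or computes. The bounds therefore apply to every exchange, cutting plane or interior point method which reaches the data by scanning. They carry over to linear programming and to linear separation of points.

The proof combines a standard communication argument, pointer chasing [13], [16], with a new geometric construction. The construction forces a convex combination to follow a chain of about $\frac12nr$ table lookups, using a number of points of degree $r$ in the size of a table. It rests on the fact that a contraction decreases variance.

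## 2. Scanning Algorithms

Let $a_1,\dots,a_m$ be integer points in $E^n$. Write $x^*$ for the center of their minimum covering sphere and $s^*$ for its squared radius. Logarithms are to base 2. We use three facts from [8]. The sphere is unique. It is also the minimum covering sphere of some set of at most $n+1$ of the points, which we call a *basis*. Finally,

$$s^*=\max\Big\{\sum_i v_i\|a_i\|^2-\Big\|\sum_i v_ia_i\Big\|^2 :\ \sum_i v_i=1,\ v\ge0\Big\}. \tag{1}$$

A *scanning algorithm with storage $S$* reads $a_1,\dots,a_m$ in this order in each pass, and carries a state of $S$ bits from one point to the next. The new state may be any function of the old state, the point, its position, the number of the pass and a random string. The random string is not counted in $S$. The answer is a function of the last state and the random string, and it must be correct with probability at least $2/3$ for every input.

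The algorithm *solves the problem* if it decides whether $s^*<R$ for a given integer $R$. The lower bounds hold equally for algorithms which return $s^*$ or $x^*$.

**Theorem 1.** *Let $g\ge2$, $h\ge1$, $r\ge1$ and $S\ge1$ be integers, and put $t=ghr$ and $K=100gt^3S$. Suppose that*

$$n\ge(2g+2)h+4,\qquad m\ge2ghK^r. \tag{2}$$

*Then a scanning algorithm with storage $S$ which solves the problem for $m$ points in $E^n$, with integer coordinates at most $m^{4g+5}$ in absolute value, makes more than $(g-1)hr$ passes.*

The proof occupies §§3–5.

## 3. Dual Problem

The dual (1) turns a question about a convex hull into a question about a sphere. Let $\mathcal C$ be a finite family of integer vectors in $E^D$ with $\|c\|^2\le R$ for all $c\in\mathcal C$, where $R$ is a positive integer. By Lagrange's theorem each $c$ has a companion $q\in\mathbb Z^4$ with $\|q\|^2=R-\|c\|^2$. Replace $c$ by the two points $(c,q)$ and $(c,-q)$, and add any number of copies of the origin.

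**Lemma 1.** *If $0\in\operatorname{conv}\mathcal C$, the resulting points have $s^*=R$ and $x^*=0$. Otherwise $s^*<R$ and $x^*\ne0$.*

**Proof.** The maximand in (1) is at most $R$. It equals $R$ exactly when $v$ is supported on the points $(c,\pm q)$ and $\sum v_ia_i=0$. Such a $v$ exists if and only if $0\in\operatorname{conv}\mathcal C$: project in one direction, and divide each weight equally between the two signs in the other. The least covering sphere centered at the origin has squared radius $R$. By uniqueness, $x^*=0$ if and only if $s^*=R$. ∎

## 4. Construction

In this section $K\ge2$ is arbitrary and $t=ghr$. A *digit* is an element of $\{0,\dots,K-1\}$, and a *table* is a map from digits to digits. Given tables $f_1,\dots,f_t$, define

$$z_0=0,\qquad z_j=f_j(z_{j-1}),\quad j=1,\dots,t.$$

We construct vectors whose convex hull contains the origin exactly when $z_t$ is even.

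The vectors fall into $gh$ *blocks* $(k,i)$, where $k=1,\dots,h$ is the *stage* and $i=1,\dots,g$. Stage $k$ is to carry the chain from $z_{(k-1)gr}$ to $z_{kgr}$ by going $r$ times around its $g$ blocks.

A *word* $w$ of block $(k,i)$ assigns an *input* digit $w_\ell$ to each of the $r$ positions $\ell$ with $0\le\ell<gr$ and $\ell\equiv i-1\pmod g$. Its *output* digits are

$$w'_{\ell+1}=f_{(k-1)gr+\ell+1}(w_\ell). \tag{3}$$

Thus block $(k,i)$ uses only tables $f_j$ with $j\equiv i\pmod g$. When $i=g$ we write $\eta(w)=w'_{gr}$. The *true word* of a block is the one with $w_\ell=z_{(k-1)gr+\ell}$.

Let $e_0,\dots,e_g$ be the unit vectors of $E^{g+1}$. Put $L(0)=0$, and for $\ell\ge1$ let $L(\ell)\in\{1,\dots,g\}$ be congruent to $\ell$ modulo $g$. With $\gamma=2K$, define

$$X(w)=\sum_\ell w_\ell\,\gamma^{gr-\ell}e_{L(\ell)},\qquad Y(w)=\sum_{\ell<gr}w'_\ell\,\gamma^{gr-\ell}e_{L(\ell)}, \tag{4}$$

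where the sums run over the input and the output positions of the word respectively.

The vector $X$ uses components $0$ and $g$ when $i=1$, and component $i-1$ otherwise. The vector $Y$ uses component $i$. Hence within a stage different blocks have disjoint supports for $X$, and likewise for $Y$, and no $Y$ uses component $0$.

**Lemma 2.** *If $w\ne\tilde w$ are words of the same block, then*

$$\|Y(w)-Y(\tilde w)\|<\|X(w)-X(\tilde w)\|.$$

**Proof.** Let $\ell$ be the first position at which the inputs differ, and put $\theta=(K-1)/(\gamma-1)<\frac12$. All positions after $\ell$ together contribute at most $\theta\gamma^{gr-\ell}$ to either difference. So component $L(\ell)$ of $X(w)-X(\tilde w)$ is at least $(1-\theta)\gamma^{gr-\ell}$ in absolute value. By (3) the outputs agree at all positions up to and including $\ell$. The left side is therefore at most $\theta\gamma^{gr-\ell}$. ∎

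To each word $w$ of each block we assign a vector $c(w)$ with the following coordinates. Entries not mentioned are zero.

- **(a)** Order the blocks lexicographically. For each two consecutive blocks there is one coordinate, equal to $1$ on the earlier block and $-1$ on the later.
- **(b)** For each stage $k$ there are $g+1$ coordinates. They equal $X(w)-Y(w)$ on the blocks of stage $k$, and $-\gamma^{gr}\eta(w)e_0$ on block $(k-1,g)$ if $k>1$.
- **(c)** For each stage $k$ there is one coordinate. It equals $\|X(w)\|^2-\|Y(w)\|^2$ on the blocks of stage $k$, and $-\gamma^{2gr}\eta(w)^2$ on block $(k-1,g)$ if $k>1$.
- **(d)** A last coordinate equals $\eta(w)\bmod2$ on block $(h,g)$.

There are $ghK^r$ vectors, each with $(gh-1)+(g+1)h+h+1=(2g+2)h$ coordinates. Call this family $\mathcal C$.

**Theorem 2.** *The origin lies in $\operatorname{conv}\mathcal C$ if and only if $z_t$ is even.*

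**Proof.** Suppose that $z_t$ is even, and add the vectors of the $gh$ true words. The coordinates (a) cancel and (d) is zero. In stage $k$, each component of (b) receives one number from an $X$. It receives the negative of the same number from a $Y$, or from the preceding stage in the case of component $0$. (For $k=1$ that number is $0$, since $z_0=0$.) Hence (b) cancels. Coordinate (c) receives the squares of these numbers with the same signs, so it cancels too.

Conversely, suppose that a convex combination of the vectors is zero. By (a) all blocks have the same total weight. After normalization the weights define a random word in each block. Write $X_i$ and $Y_i$ for the random vectors (4) of block $(k,i)$. Write $\eta$ for the random last output of block $(k-1,g)$, with $\eta=0$ when $k=1$. Coordinates (b) and (c) of stage $k$ give

$$\sum_i\mathbb EX_i=\sum_i\mathbb EY_i+\gamma^{gr}(\mathbb E\eta)\,e_0, \tag{21}$$

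$$\sum_i\mathbb E\|X_i\|^2=\sum_i\mathbb E\|Y_i\|^2+\gamma^{2gr}\,\mathbb E\eta^2. \tag{22}$$

We show by induction on $k$ that each block of stage $k$ has all its weight on its true word. By the induction hypothesis, or by definition when $k=1$, $\eta$ is the constant $z_{(k-1)gr}$.

The terms on each side of (21) have disjoint supports. Taking squared norms in (21) and subtracting from (22) therefore gives

$$\sum_i(\operatorname{Var}X_i-\operatorname{Var}Y_i)=0, \tag{23}$$

where $\operatorname{Var}X=\mathbb E\|X\|^2-\|\mathbb EX\|^2$. For two independent random words $w,\tilde w$ of block $(k,i)$,

$$\operatorname{Var}X_i-\operatorname{Var}Y_i=\tfrac12\,\mathbb E\big[\|X(w)-X(\tilde w)\|^2-\|Y(w)-Y(\tilde w)\|^2\big].$$

By Lemma 2 this is nonnegative, and it vanishes only when the block has all its weight on one word. By (23) this is the case for every block of the stage.

Each component of (21) is now an equality between two integers written in base $\gamma$. So the input at position $0$ is $z_{(k-1)gr}$, and at each position $1,\dots,gr-1$ the input equals the output. By (3), applied position by position, the words are the true words. This completes the induction.

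Finally, the true word of block $(h,g)$ has $\eta=z_t$, and (d) shows that $z_t$ is even. ∎

Put $\Gamma=\gamma^{gr+1}$. Every component of an $X$ or a $Y$ is less than $\Gamma/2$. Hence each $c(w)$ has at most seven nonzero entries, none exceeding $\Gamma^2$ in absolute value, and Lemma 1 applies with $R=9\Gamma^4$. If $m\ge2ghK^r$, the coordinates of the resulting points are bounded by

$$3(2K)^{2gr+2}\le3K^{4gr+4}\le m^{4g+5}. \tag{24}$$

## 5. Lower Bound

Let the entries of all the tables be independent and uniform, and let $K$ be even. There are $g$ players, and player $i$ *owns* the tables $f_j$ with $j\equiv i\pmod g$. They write on a common board in $t$ rounds. Each message is a function of the writer's tables and the board, and the order and lengths of the messages are fixed in advance.

The following is a form of the pointer chasing bound of Nisan and Wigderson [13]; see also Yehudayoff [16]. We include the proof because we need it for $g$ players.

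**Lemma 3.** *Suppose that the owner of $f_j$ is silent in round $j$ for each $j$, that at most $C$ bits are written, and that $K\ge100t^2C$. Then no function of the board equals the parity of $z_t$ with probability $0.56$ or more.*

**Proof.** Let $Q_j$ consist of the board after round $j$ together with $z_1,\dots,z_{j-1}$. The event that $Q_j$ takes a given value is a conjunction of conditions, each on the tables of a single player. Hence, given $Q_j$, the tables of different players remain independent.

Let $\delta_j$ be the expected total variation distance between the uniform distribution and the conditional distribution of $z_j$ given $Q_j$. The owner of $f_1$ is silent in round 1, so $\delta_1=0$.

We pass from $Q_j$ to $Q_{j+1}$ by revealing $z_j$ and the messages of round $j+1$. Given $Q_j$, these are functions of the tables of players other than the owner of $f_{j+1}$. They therefore do not change the conditional distribution of $f_{j+1}$. Let $\varphi(Q_j,z)\in[0,1]$ be the distance from uniform of the distribution of $f_{j+1}(z)$ given $Q_j$. Then

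$$\delta_{j+1}=\mathbb E\,\varphi(Q_j,z_j)\le\delta_j+\frac1K\sum_z\mathbb E\,\varphi(Q_j,z). \tag{25}$$

Let $I$ denote mutual information in bits. The entries of $f_{j+1}$ are independent of one another and of $z_1,\dots,z_{j-1}$. Hence

$$\sum_zI(f_{j+1}(z);Q_j)\le I(f_{j+1};Q_j)\le C.$$

By the inequalities of Pinsker and Jensen, the last term of (25) is at most $(C\ln2/(2K))^{1/2}$. Thus $\delta_t\le t\,(C\ln2/(2K))^{1/2}<0.06$. Since $K$ is even, a function of $Q_t$ gives the parity of $z_t$ with probability at most $\frac12+\delta_t$. ∎

**Proof of Theorem 1.** Form $\mathcal C$ from random tables and apply Lemma 1. Add zero coordinates and copies of the origin to reach dimension $n$ and $m$ points, as (2) allows. By (24) the coordinates are small enough. By Lemma 1 and Theorem 2, solving the problem determines the parity of $z_t$.

Player $i$ can compute the points of all blocks $(k,i)$ from his own tables. List the points of player $g$ first, then those of player $g-1$, and so on down to player 1, followed by the copies of the origin.

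Suppose that an algorithm succeeds in $(g-1)hr$ passes; an algorithm with fewer can be given idle ones. Fix a random string for which it succeeds with probability at least $2/3$ over the tables. The players simulate it, each writing the state on the board after his part of the list. Player 1 also processes the copies of the origin. This produces $g(g-1)hr=t(g-1)$ messages of $S$ bits, and the writer of message $u$ is congruent to $1-u$ modulo $g$.

Let round $j$ consist of the messages $u=(j-1)(g-1)+u'$ for $u'=1,\dots,g-1$. Their writers are congruent to $j-u'$, so the owner of $f_j$ is silent in round $j$. The number of bits written is $C\le gtS$, so $K\ge100t^2C$. The answer is a function of the board, contrary to Lemma 3. ∎

By the separation theorem, the inequalities $c\cdot y\ge1$, $c\in\mathcal C$, have a solution exactly when $0\notin\operatorname{conv}\mathcal C$. Theorem 1 and the lower bounds below therefore hold also for deciding the feasibility of $m$ linear inequalities in $n$ variables. They hold likewise for deciding whether a hyperplane strictly separates $m$ points from the origin. In these problems the list is padded with trivial inequalities or with copies of the point $2e$, where $e$ is the unit vector of an unused coordinate.

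## 6. Decomposition Algorithm

The matching algorithm is Clarkson's [5], with the large multiplier used in [1]. We repeat its analysis in order to have an exact count of the passes. Two observations are needed.

First, let $B$ be a basis of a set $T$. The sphere of a subset of $T$ is no larger than the sphere of $B$. By uniqueness, *it either is the sphere of $T$ or leaves a point of $B$ uncovered.* The second observation is the sampling lemma [5], [9].

**Lemma 4.** *Let $G$ be a fixed finite set of points, and let $A_1,\dots,A_{\sigma+1}$ be independent, identically distributed, nonempty finite sets of points. The sphere of $G\cup A_1\cup\dots\cup A_\sigma$ fails to cover $A_{\sigma+1}$ with probability at most $(n+1)/(\sigma+1)$.*

**Proof.** Take a basis of the union of all the sets. Omitting $A_i$ can change the sphere only if $A_i$ contains a basis point which belongs to none of the other sets. There are at most $n+1$ such indices $i$, and the result follows by symmetry. ∎

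Given an integer $r\ge1$, put $N=(n+1)r+1$, $\lambda=\lceil m^{1/(r+1)}\rceil$ and $\sigma=6(n+1)N^2\lambda$. The algorithm is as follows.

1. Begin with no stored spheres.
2. Make one pass. Give each point the weight $\lambda^j$, where $j$ is the number of stored spheres which do not cover it. Draw $\sigma$ independent points with probability proportional to weight, by reservoir sampling.
3. Store the minimum covering sphere of the sample. If fewer than $N$ spheres are stored, go to 2. Otherwise return the largest.

**Theorem 3** (after [5], [1]). *For coordinates of $b\ge\log m$ bits, this algorithm finds the minimum covering sphere with probability at least $2/3$. It makes $(n+1)r+1$ passes and has storage $m^{1/(r+1)}(nrb)^{O(1)}$.*

**Proof.** By Lemma 4 and Markov's inequality, a new sphere leaves uncovered more than the fraction $1/(2N\lambda)$ of the current weight with probability at most $1/(3N)$. Suppose that this never happens. Then the total weight stays below $m(1+1/(2N))^N<2m$.

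A point left uncovered by a new sphere then has current weight less than $m/\lambda\le\lambda^r$. So no point is left uncovered more than $r$ times. Each nonoptimal sphere misses a point of a fixed basis, and hence there are at most $(n+1)r$ of them. One of the $N$ spheres is optimal, and it is the largest.

The storage holds the sample, a basis for each stored sphere, and workspace for trying the subsets of at most $n+1$ sample points. ∎

Theorems 1 and 3 give the results announced in §1.

**Corollary 1.** *Let $n\ge10$ and $n\log m\le S\le m/(10n^4)$, and let the coordinates be integers at most $m^{13}$ in absolute value. Every scanning algorithm with storage $S$ which solves the problem makes more than*

$$\frac{n\log m}{180\log S}$$

*passes. If also $S\ge(n\log m)^{c_0}$, for a suitable absolute constant $c_0$, the least number of passes is $\Theta(n\log m/\log S)$.*

**Proof.** Take

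$$g=2,\qquad h=\Big\lfloor\frac{n-4}6\Big\rfloor,\qquad r=\max\Big\{1,\Big\lfloor\frac{\log m}{6\log S}\Big\rfloor\Big\}. \tag{26}$$

Then $n/15\le h\le n/6$, $r\ge\log m/(12\log S)$ and $K=1600h^3r^3S$. We claim that

$$8hK^r\le m. \tag{27}$$

If $r=1$, then $8hK=12800h^4S\le10n^4S\le m$. If $r>1$, then $hr\le(n\log m)/6\le S/6$, so $K\le8S^4\le S^5$. Also $8h\le S$, and so $8hK^r\le S^{6r}\le m$.

Thus (2) holds, and Theorem 1 gives more than $hr$ passes. For the upper bound, apply Theorem 3 with $r+1=\lceil2\log m/\log S\rceil$. ∎

**Corollary 2.** *Fix $n\ge10$, an integer $r\ge1$, and $\alpha$ with $1/(r+1)<\alpha<1/r$. Let $S=\lfloor m^\alpha\rfloor$, and let the coordinates be integers at most $m^{2n}$ in absolute value. For all large $m$, the least number of passes $P$ satisfies*

$$(\lfloor n/2\rfloor-4)\,r<P\le(n+1)r+1.$$

**Proof.** Apply Theorem 1 with $h=1$ and $g=\lfloor n/2\rfloor-3$. Here $2gK^r=O(m^{\alpha r})=o(m)$ and $4g+5\le2n$. The upper bound is Theorem 3. ∎

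## 7. Computational Aspects

An algorithm might try to save time by breaking off a pass or by reading backward. We show that this gains at most a constant factor on the lower bound. Let the points lie on a read-only tape whose head starts at the left end and moves one point at a time in either direction. The next state and move may depend on the state, the point, its position and the random string.

**Theorem 4.** *Under the hypotheses of the lower bound in Corollary 1, a tape algorithm with storage $S$ which solves the problem with probability at least $2/3$ makes, on some input, an expected number of moves exceeding $nm\log m/(1800\log S)$.*

**Proof.** Use the parameters (26), so that $t=2hr$. Put the points of player 2 at the left end and those of player 1 at the right end. By (27) there is room for at least $m/2$ copies of the origin between them.

A player simulates the algorithm until it halts or enters the other player's part. He then writes the answer or the state. Player 2 writes in the odd rounds and player 1 in the even rounds, as Lemma 3 requires. In $t$ rounds they write at most $t(S+2)\le2tS$ bits.

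Each transfer between the players costs at least $m/2$ moves. Suppose that the expected number of moves is at most $tm/20$ on every input. Then with probability at least $0.9$ there are fewer than $t$ transfers, and the answer appears on the board by round $t$. The players succeed with probability at least $2/3-0.1>0.56$, contrary to Lemma 3. Finally, $tm/20\ge nm\log m/(1800\log S)$. ∎

Call the storage *independent of $m$* if it is a number of $O(\log m)$-bit words depending only on $n$. With a number of words polynomial in $n$, and $m$ large enough for Theorem 4 to apply, a tape algorithm needs

$$\Omega\Big(\frac{nm\log m}{\log n+\log\log m}\Big)$$

readings of points. The two merits claimed in [8] therefore cannot both be had in the worst case on a sequential medium.

The restriction to sequential access is essential. With random access and fixed $n$, Chan and Chen [4] obtain linear expected time with $O(\log m)$ words.

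## 8. Example

We illustrate Theorem 2 with $g=r=K=2$ and $h=1$, so that $\gamma=4$ and $t=4$. Let $f_1(z)=f_3(z)=1-z$ and $f_2(z)=f_4(z)=z$. The chain is $z_0,\dots,z_4=0,1,1,0,0$, and the eight vectors are as follows.

| Block | Word | (a) | (b)$_0$ | (b)$_1$ | (b)$_2$ | (c) | (d) | $F$ |
|---|---|---|---|---|---|---|---|---|
| 1 | 00 | 1 | 0 | −68 | 0 | −4624 | 0 | 240 |
| 1 | **01** | 1 | 0 | −64 | 16 | −3840 | 0 | 0 |
| 1 | 10 | 1 | 256 | −4 | 0 | 65520 | 0 | 62192 |
| 1 | 11 | 1 | 256 | 0 | 16 | 65792 | 0 | 61440 |
| 2 | 00 | −1 | 0 | 0 | 0 | 0 | 0 | 3840 |
| 2 | 01 | −1 | 0 | 4 | 0 | 16 | 1 | 3344 |
| 2 | **10** | −1 | 0 | 64 | −16 | 3840 | 0 | 0 |
| 2 | 11 | −1 | 0 | 68 | −16 | 4368 | 1 | 16 |

The true words, in bold type, have opposite vectors, so the origin is in the convex hull. The last column gives the linear function

$$F=\text{(c)}-128\,\text{(b)}_1-32\,\text{(b)}_2-3840\,\text{(a)}.$$

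For each word it equals $\|X-X^*\|^2-\|Y-Y^*\|^2$, where the star marks the true word of the block. It vanishes on the true words and is positive on the rest, so no other word can take part in a combination equal to zero.

If $f_4$ is changed to $1-z$, only column (d) changes. The true word of block 2 then has a 1 there. The origin leaves the hull, and the covering sphere of Lemma 1 becomes strictly smaller.

## 9. Conclusions

In the range of Corollary 1, the number of passes needed for the exact covering sphere is known to within an absolute constant factor. The dimension enters as a full factor $n$, even when the storage is as large as $m/(10n^4)$ bits.

The bounds concern exact solutions and the worst order of the list. A radius within a factor $1+\varepsilon$ can be found in $O(1/\varepsilon)$ passes in any dimension [2], and the best ratio for a single pass is determined in [12]. We have not closed the factor of about two in Corollary 2. Our construction spends two coordinates on each block, one for its weight and one for its mean, while Clarkson's analysis charges $r$ passes to each basis point. It is open which of these can be improved.
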